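# On the Number of Line Searches in the Smoothing and Regularization Method for the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothing and regularization method of Hayashi, Yamashita and Fukushima solves a monotone Second-Order Cone Complementarity Problem (SOCCP) by minimizing a sequence of coercive merit functions. These depend on a smoothing parameter $\mu$ and a regularization parameter $\varepsilon$. We study the worst-case cost of an iteration that halves $\varepsilon$, when the subproblems are solved to a residual proportional to $\varepsilon$.

For every level $\Lambda$ between a constant multiple of $\mu+\varepsilon$ and $\sqrt\varepsilon$, we construct a convex quadratic problem in three variables with the following property. Any method whose residual stays below $\Lambda$ along its steps needs $\Omega(\sqrt\varepsilon/\Lambda)$ line searches, whatever directions it uses. For affine problems and the Chen–Harker–Kanzow–Smale smoothing function, a Newton continuation attains this order up to an additive logarithm. For the same function and $\mu=\varepsilon$, Newton's method with Armijo's rule needs $\Theta(1/\varepsilon)$ steps in the worst case. Furthermore, for $\mu=\varepsilon$ and $\Lambda=O(\varepsilon)$, exponents arbitrarily close to these occur on fixed polynomial problems, from every starting point.

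## 1 Introduction

This paper is concerned with the SOCCP

$$\text{Find } w=(x,y)\ \text{ such that }\ x\in\mathcal K^n,\quad y\in\mathcal K^n,\quad x^Ty=0,\quad y=f(x). \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R^n$ is monotone and continuously differentiable, and $\mathcal K^n=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{n-1}: \|\bar z\|\le z_0\}$. Let $g_\mu$ be a smooth approximation of the projection onto $\mathcal K^n$, and put

$$H_{\mu,\varepsilon}(w)=\begin{pmatrix}x-g_\mu(x-y)\\ f(x)+\varepsilon x-y\end{pmatrix},\qquad \Psi_{\mu,\varepsilon}=\tfrac12\|H_{\mu,\varepsilon}\|^2 .$$

We call $\|H_{\mu,\varepsilon}(w)\|$ the residual.

Hayashi, Yamashita and Fukushima [6] proved that, for $\mu,\varepsilon>0$, the function $\Psi_{\mu,\varepsilon}$ is coercive and vanishes at its stationary points. Their algorithm minimizes it approximately while $(\mu,\varepsilon)\to0$, and is globally convergent when the solution set is nonempty and bounded. Any minimization method may be used for the subproblems. They report very fast convergence with $\mu=\varepsilon$ and Newton's method with Armijo's rule. In [7] they prove quadratic convergence of a variant under additional regularity assumptions. It is natural to ask whether global convergence can be improved to a linear rate, counted in steps of the inner method.

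Our first purpose is to show that this is impossible for a wide class of inner methods. Our second purpose is to show that the resulting lower bounds are sharp. Suppose that $\mu=\varepsilon$, that each iteration halves $\varepsilon$, and that the accepted residual is proportional to $\varepsilon$. Then the worst-case number of steps in one iteration is as follows.

| Inner method | Lower bound | Upper bound |
|---|---|---|
| Newton's method with Armijo's rule | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| Best directions, residual $O(\varepsilon)$ along all steps | $\Omega(1/\sqrt\varepsilon)$ | $O(1/\sqrt\varepsilon)$ |
| Best directions, residual at most $\Lambda\in[C\varepsilon,\sqrt\varepsilon]$ along all steps | $\Omega(\sqrt\varepsilon/\Lambda)$ | $O(\sqrt\varepsilon/\Lambda+\log(1/\varepsilon))$ |

The lower bounds hold for both smoothing functions named in [6], on convex quadratic problems over $\mathcal K^3$ with bounded data and bounded solutions. The upper bounds use the Chen–Harker–Kanzow–Smale (CHKS) function. The first holds for solvable problems with a locally Lipschitz Jacobian, and the other two hold for affine $f$. Thus logarithmically many steps suffice, but in the worst case only if the residual may climb from order $\varepsilon$ to nearly $\sqrt\varepsilon$.

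Earlier complexity results for smoothing methods give upper bounds. Burke and Xu [3] proved global linear convergence for linear complementarity problems under regularity assumptions. Hotta, Inaba and Yoshise [8] obtained a bound polynomial in the inverse accuracy. Recently, Dai, Diao, Liu and Zhang [4] reached the short-step interior point bound for symmetric cone programming, with a path-following method that has no Tikhonov term. Our upper bounds use self-concordance, as theirs does. The general estimate for damped Newton methods (see Polyak and Tremba [13]) gives only $O(\varepsilon^{-2})$ in the first row of the table. We know of no earlier lower bound for the method of [6].

The idea of counting the segments of a polygonal path is not ours. Jarre [9] used it for Nesterov's nonconvex Chebyshev–Rosenbrock function, and Allamigeon et al. [1, 2] used it for interior point methods. Mairal and Yu [10] counted the pieces of the Lasso regularization path. Those constructions need a growing dimension, whereas ours use the curvature of a single three-dimensional cone. The slow progress of Newton's method is a quantitative form of the Maratos effect [11].

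Section 2 describes the algorithm and our measure of cost. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 treats the adaptive parameter rule used in the experiments of [6]. Section 6 contains some remarks.

## 2 Preliminaries

### 2.1 Spectral Factorization and Smoothing

For $z=(z_0,\bar z)$, let $\zeta=\bar z/\|\bar z\|$, or a fixed unit vector if $\bar z=0$. Then

$$z=\lambda_1u_1+\lambda_2u_2,\qquad \lambda_i=z_0+(-1)^i\|\bar z\|,\qquad u_i=\tfrac12\bigl(1,(-1)^i\zeta\bigr).$$

The projection onto $\mathcal K^n$ is $[z]_+=\sum_i\max(\lambda_i,0)u_i$. As in [5, 6], let $\hat g$ be convex and continuously differentiable, with $0<\hat g'<1$, with $\hat g(s)\to0$ as $s\to-\infty$, and with $\hat g(s)-s\to0$ as $s\to\infty$. Put

$$g_\mu(z)=\sum_i\mu\,\hat g(\lambda_i/\mu)\,u_i,\qquad g_0(z)=[z]_+ .$$

For $\mu>0$ this map is continuously differentiable [5]. We also assume that

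$$\hat g(s)\bigl(\hat g(s)-s\bigr)\le1\quad\text{for all } s. \tag{2.1}$$

The CHKS function $(\sqrt{s^2+4}+s)/2$ satisfies (2.1) with equality. For $\ln(e^s+1)$, the left side is at most $(1+|s|)e^{-|s|}\le1$.

Since $\hat g(0)\le1$, we have $0<\hat g(s)-\max(s,0)\le1$. Consequently

$$\|g_\mu(z)-g_{\mu'}(z)\|\le\max(\mu,\mu')\qquad(\mu,\mu'\ge0). \tag{2.2}$$

To a point $w=(x,y)$, with $z=x-y$, we attach

$$p=[z]_+,\qquad q=[-z]_+,\qquad \omega=(1,\zeta)/\sqrt2,\qquad \gamma=\sqrt2\,\|\bar p\| .$$

Then $p,q\in\mathcal K^n$, $p^Tq=0$ and $x-p=y-q$. If $q\ne0$, then $p$ lies on the boundary of the cone, $\gamma=\|p\|$ and $p=\gamma\omega$.

Write $f_\varepsilon(x)=f(x)+\varepsilon x$. For $\varepsilon>0$, let $x(\varepsilon)$ be the unique solution of the SOCCP for $f_\varepsilon$. The following estimates are of a standard type.

**Lemma 2.1** Let $f_\varepsilon$ have Lipschitz constant $L$, and let $\rho=\|H_{\mu,\varepsilon}(w)\|$.

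(a) If $\rho,\mu\le\Lambda$, then $\|x-p\|\le2\Lambda$ and $\|q-f_\varepsilon(p)\|\le(2L+3)\Lambda$.

(b) If $\varepsilon>0$, then $\|p-x(\varepsilon)\|\le(L+2)\rho/\varepsilon+\mu/\sqrt\varepsilon+\mu$.

*Proof.* By (2.2), $\|x-p\|=\|y-q\|\le\rho+\mu$, which gives (a). Note that the first bound in (a) does not use $L$, and the second uses it only between $x$ and $p$.

For (b), put $\tilde p=g_\mu(z)$ and $\tilde q=\tilde p-z$. Both belong to $\mathcal K^n$, and $\tilde p^T\tilde q\le\mu^2$ by (2.1). Moreover, $\|\tilde q-f_\varepsilon(\tilde p)\|\le(L+2)\rho$. With $\delta=\|\tilde p-x(\varepsilon)\|$, strong monotonicity gives

$$\varepsilon\delta^2\le(\tilde p-x(\varepsilon))^T\bigl(\tilde q-f_\varepsilon(x(\varepsilon))\bigr)+(L+2)\rho\delta\le\mu^2+(L+2)\rho\delta .$$

Solving for $\delta$ and using $\|p-\tilde p\|\le\mu$ proves (b). ∎

### 2.2 Algorithm and Its Cost

Write $H_k=H_{\mu_k,\varepsilon_k}$ and $\Psi_k=\frac12\|H_k\|^2$, where the positive parameters tend to zero. Algorithm 4.1 of [6] generates points $w^k$ with $\Psi_k(w^k)\le\alpha_k$. We call the passage from $w^k$ to $w^{k+1}$ *iteration $k$*. In Sections 3 and 4 we assume, for a constant $\tau>0$, that

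$$\mu_{k+1}\le\mu_k,\qquad \varepsilon_{k+1}\le\varepsilon_k/2,\qquad \|H_k(w^k)\|\le\tau\varepsilon_k. \tag{2.3}$$

A lower bound that ignores how $w^k$ was found needs some condition of the last kind. Indeed, a solution $w^*$ passes every test that accepts the residual $\mu_k+\varepsilon_k\|x^*\|$.

By (2.2), iteration $k$ starts with

$$\|H_{k+1}(w^k)\|\le\|H_k(w^k)\|+\mu_k+(\varepsilon_k-\varepsilon_{k+1})\|x^k\|. \tag{2.4}$$

**Definition 2.1** Let $v^0=w^k,v^1,\dots,v^N=w^{k+1}$ be the inner iterates of iteration $k$.

(a) The polygonal line through them is a *path with $N$ segments*. Its *height* is the maximum of $\|H_{k+1}\|$ on it.

(b) They form a *Newton run with $N$ steps* if $v^{j+1}=v^j+t_jd^j$, where $t_j\in(0,1]$ and $d^j$ is the Newton direction for $H_{k+1}=0$ at $v^j$, and if every step except possibly the last satisfies

$$\Psi_{k+1}(v^{j+1})\le(1-2\sigma t_j)\Psi_{k+1}(v^j). \tag{2.5}$$

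Here $\sigma\in(0,1)$ is fixed.

If the merit function never exceeds its initial value along the steps, the height is bounded by (2.4). This covers line searches that stop at the first local minimizer, with any rule for the directions. Armijo's rule (2.5) may jump over a ridge, so no condition on the height is imposed in (b). The exception for the last step accommodates Step 2.2 of Algorithm 5.1 in [6].

## 3 Lower Bounds on the Number of Line Searches

### 3.1 Steps along the Boundary of the Cone

Our examples force $x$ to travel along the curved boundary of the cone. The next two lemmas limit how fast the direction $\omega$ can turn.

**Lemma 3.1** Suppose that $q\ne0$ and $\|x-p\|\le2\Lambda$ at every point of the segment $[w,w']$. Then

$$\min(\gamma,\gamma')\,\|\omega-\omega'\|^2\le32\Lambda .$$

*Proof.* We may assume that $\gamma,\gamma'>0$. Write $p=a(1,\zeta)$ and $p'=a'(1,\zeta')$, where $a=\gamma/\sqrt2$ and $a'=\gamma'/\sqrt2$. Since $(a+a')^2-\|a\zeta+a'\zeta'\|^2=2aa'\|\omega-\omega'\|^2$, we have

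$$\lambda_1\Bigl(\frac{p+p'}2\Bigr)=\frac{a+a'-\|a\zeta+a'\zeta'\|}{2}\ge\frac{aa'\|\omega-\omega'\|^2}{2(a+a')}\ge\frac{\min(\gamma,\gamma')\|\omega-\omega'\|^2}{4\sqrt2}.$$

The hypothesis at the endpoints and at the midpoint shows that $(p+p')/2$ is within $4\Lambda$ of the boundary of the cone. As $\lambda_1$ has Lipschitz constant $\sqrt2$, the left side is at most $4\sqrt2\Lambda$. ∎

For Newton's method a similar bound holds for the *sum* over all steps. The reason is that the linearization errors in one coordinate all have the same sign.

**Lemma 3.2** Consider a Newton run for $H=H_{\mu,\varepsilon}$ with $\|H(v^j)\|\le\Lambda$ for all $j$. Let $J$ be the set of indices $j$ with $\|q(v^j)\|\ge4\mu$ and $\gamma(v^{j+1})\ge4\mu$. Then

$$\sum_{j\in J}\gamma(v^{j+1})\,\|\omega(v^{j+1})-\omega(v^j)\|^2\le\frac{48\Lambda}{\sigma}.$$

*Proof.* The leading coordinate of $H$ is $x_0-S(z)$, where $S(z)=\frac12\sum_i\mu\hat g(\lambda_i/\mu)$. Denote its value at $v^j$ by $\beta_j$. Use unprimed symbols for $v^j$ and primed symbols for $v^{j+1}$. The Newton equation gives

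$$\beta_{j+1}=(1-t_j)\beta_j-E_j,\qquad E_j=S(z')-S(z)-\nabla S(z)^T(z'-z).$$

Put $a_i=\hat g'(\lambda_i/\mu)$ and

$$B_i=\mu\hat g(\lambda_i'/\mu)-\mu\hat g(\lambda_i/\mu)-a_i(\lambda_i'-\lambda_i)\ge0 .$$

We have $\nabla S(z)=a_1u_1+a_2u_2$ and $1-\zeta^T\zeta'=\|\omega-\omega'\|^2$. Hence

$$E_j=\tfrac12(B_1+B_2)+\tfrac12(a_2-a_1)\,\|\bar z'\|\,\|\omega-\omega'\|^2\ge0. \tag{3.1}$$

Condition (2.5) implies $\sigma t_j\|H(v^j)\|\le\|H(v^j)\|-\|H(v^{j+1})\|$. Treating the last step separately, we obtain

$$\sum_jE_j\le\beta_0-\beta_N+\sum_jt_j\|H(v^j)\|\le2\Lambda+\Lambda/\sigma+\Lambda\le4\Lambda/\sigma .$$

It remains to show that $E_j\ge\gamma'\|\omega-\omega'\|^2/12$ for $j\in J$. For such $j$ we have $\lambda_1\le-\|q\|\le-4\mu$. Convexity and $0<\hat g(\lambda_1/\mu)\le\hat g(0)\le1$ then give $a_1\le1/4$. Also $\|\bar z'\|\ge\gamma'/\sqrt2$ and $\lambda_2'\ge\sqrt2\gamma'\ge4\mu$.

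If $a_2\ge1/2$, the last term of (3.1) gives the claim. If $a_2<1/2$, we use the tangent inequality $\mu\hat g(\lambda_2/\mu)-a_2\lambda_2\le\mu\hat g(0)\le\mu$ to get

$$B_2\ge(1-a_2)\lambda_2'-\mu\ge\lambda_2'/4 .$$

Then $E_j\ge\sqrt2\gamma'/8$, and the claim follows from $\|\omega-\omega'\|^2\le2$. ∎

Our examples have $n=3$ and are written in the orthonormal coordinates

$$z_1=(z_0+\bar z_1)/\sqrt2,\qquad z_2=(z_0-\bar z_1)/\sqrt2,\qquad z_3=\bar z_2 .$$

In these coordinates $\mathcal K^3=\{z: z_1,z_2\ge0,\ 2z_1z_2\ge z_3^2\}$. We always have $\omega_1+\omega_2=1$, $p_3=\gamma\omega_3$ and $p_3q_3\le0$. If $p,q\ne0$, then $q=\|q\|(\omega_2,\omega_1,-\omega_3)$. If in addition $p_1>0$ or $q_2>0$, then for some $\kappa$,

$$p=p_1(1,\kappa^2/2,\kappa),\qquad q=q_2(\kappa^2/2,1,-\kappa). \tag{3.2}$$

### 3.2 Convex Quadratic Problem

Let $R=600(1+\tau)$, and let $\varepsilon,\Lambda>0$ satisfy $R\varepsilon\le\Lambda\le\sqrt\varepsilon$. Then $\Lambda\le1/R$. Define

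$$Q=100\Lambda,\qquad \ell=\sqrt{\frac{\varepsilon R}{3Q}}\le\frac1{\sqrt{300}},\qquad h(x)=x_3-\ell(R-x_1),$$

and

$$\theta(x)=\tfrac12h(x)^2+Qx_2,\qquad f(x)=\nabla\theta(x)=\bigl(\ell h(x),\,Q,\,h(x)\bigr). \tag{3.3}$$

The unique minimizer of $\theta$ on $\mathcal K^3$, and hence the unique solution of the SOCCP, is $x^*=(R,0,0)$. For $0\le\varepsilon'\le\varepsilon$, the map $f_{\varepsilon'}$ has Lipschitz constant at most $2$.

We need two lemmas on this problem. The first shows that halving $\varepsilon$ moves the regularized solution by a fixed distance.

**Lemma 3.3** We have $\|x(\varepsilon)\|\le0.51R$ and $0.58R\le x_1(\varepsilon/2)\le\|x(\varepsilon/2)\|\le R$.

*Proof.* Let $\varepsilon'\in\{\varepsilon,\varepsilon/2\}$, $p=x(\varepsilon')$ and $q=f_{\varepsilon'}(p)$. Since $p$ minimizes $\theta+\varepsilon'\|\cdot\|^2/2$ on $\mathcal K^3$, we have $\|p\|\le R$. Moreover, $q_2\ge Q$, and $p\neq0$ because $f(0)\notin\mathcal K^3$. So (3.2) holds, say with $\kappa=\ell T$.

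Take the second and third coordinates of $q=f_{\varepsilon'}(p)$, and the first minus $\ell$ times the third. This gives

$$q_2=Q+\tfrac12\varepsilon'p_1\ell^2T^2,\qquad p_1(1+T)=R-T(q_2+\varepsilon'p_1),$$

$$\tfrac12q_2\ell^2T(T+2)=\varepsilon'p_1(1-\ell^2T).$$

The second of these equations and $p_1\le R$ give $T\ge0$. The last can be written as

$$T(T+1)(T+2)=\frac{6\varepsilon'}{\varepsilon}\cdot\frac Q{q_2}\cdot\frac{p_1(1+T)}R\cdot(1-\ell^2T).$$

The last three factors lie in $[0,1]$, so $T\le1$. It follows that $q_2\le1.01Q$ and $q_2+\varepsilon'p_1\le102\Lambda\le R/100$. Hence each of the three factors is at least $0.99$.

For $\varepsilon'=\varepsilon$ we obtain $T\ge0.98$, and so $\|p\|=p_1(1+\ell^2T^2/2)\le0.51R$. For $\varepsilon'=\varepsilon/2$ we obtain $T\le0.68$, and so $p_1\ge0.99R/1.68\ge0.58R$. ∎

The second lemma describes the level sets. Let $W$ be the set of points $w$ such that $\|H_{\mu',\varepsilon'}(w)\|\le\Lambda$ for some $\mu'\in[0,\Lambda]$ and $\varepsilon'\in[0,\varepsilon]$. Put

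$$Y(w)=\ell+|\omega_3|,\qquad F(w)=\sqrt{\ell R\,Y(w)/2}.$$

**Lemma 3.4** Let $w,w'\in W$.

(a) If $\|p\|\le2R$, then $h(p)\ge-\ell R/100$. If $p_3>0$, then $h(p)\le\ell R/100$.

(b) $\|q\|\ge4\Lambda$ and $\gamma=\|p\|\ge4\Lambda$.

(c) $(F(w)-F(w'))^2\le\min(\gamma,\gamma')\|\omega-\omega'\|^2$.

*Proof.* By Lemma 2.1(a), $q=f(p)+\varepsilon'p+r$ with $\|r\|\le7\Lambda$. We also have

$$9\Lambda/\ell^2=2700\Lambda^2/(\varepsilon R)\le R/100. \tag{3.4}$$

If $\|p\|\le2R$, then $0\le q_1\le\ell h(p)+9\Lambda$. If $p_3>0$, then $0\ge q_3\ge h(p)-7\Lambda$. Together with (3.4), these inequalities prove (a).

Next, $q_2\ge Q-7\Lambda\ge4\Lambda$, and therefore $\gamma=\|p\|$. We claim that $\gamma Y\ge\ell R/2$. This is clear if $\|p\|>2R$. Otherwise $\gamma Y\ge\ell p_1+p_3=\ell R+h(p)$, and (a) applies. Since $Y\le1$, and $\ell R\ge900\Lambda$ by (3.4), part (b) follows. Finally,

$$\min(\gamma,\gamma')\|\omega-\omega'\|^2\ge\frac{\ell R\,(Y-Y')^2}{2\max(Y,Y')}\ge\frac{\ell R}2\bigl(\sqrt Y-\sqrt{Y'}\bigr)^2 ,$$

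which is (c). ∎

These lemmas lead to the main theorem of the section.

**Theorem 3.1** Let $R=600(1+\tau)$. Fix an index $k$ with $\varepsilon_{k+1}=\varepsilon_k/2$, and a level $\Lambda$ with

$$\mu_k+R\varepsilon_k\le\Lambda\le\sqrt{\varepsilon_k}.$$

Let $f$ be given by (3.3) with $\varepsilon=\varepsilon_k$. Then, for any iterates satisfying (2.3), we have $\|H_{k+1}(w^k)\|\le\Lambda$, and the following statements hold for iteration $k$.

(a) Every path of height at most $\Lambda$ has at least $\sqrt{\varepsilon_k}/(7\Lambda)$ segments.

(b) Every Newton run has at least $\sigma\varepsilon_k/(64\Lambda^2)$ steps.

*Proof.* Lemma 2.1(b) gives $\|p(w^i)-x(\varepsilon_i)\|\le4\tau+2\le R/100$ for $i=k,k+1$. By Lemma 3.3,

$$\|p(w^k)\|\le0.52R,\qquad 0.57R\le p_1(w^{k+1})\le\|p(w^{k+1})\|\le1.01R .$$

In particular $\|x^k\|\le R$, and (2.4) gives $\|H_{k+1}(w^k)\|\le\Lambda$. Thus $W$ contains every path in (a) and every inner iterate in (b).

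Now use $p_3=\ell(R-p_1)+h(p)$ and Lemma 3.4(a). At $w^k$ we get $p_3\ge0.47\ell R$, so $Y\ge1.9\ell$. At $w^{k+1}$ we get $-0.02\ell R\le p_3\le0.44\ell R$, so $Y\le1.8\ell$. Hence

$$F(w^k)-F(w^{k+1})\ge\ell\sqrt{R/2}\,\bigl(\sqrt{1.9}-\sqrt{1.8}\bigr)\ge\frac{\ell\sqrt R}{40}\ge\sqrt{\frac{3\varepsilon_k}{4\Lambda}} .$$

By Lemmas 3.1 and 3.4, each segment in (a) changes $F$ by at most $\sqrt{32\Lambda}$. This proves (a).

For a Newton run, the Cauchy–Schwarz inequality and Lemmas 3.2 and 3.4 give

$$\frac{3\varepsilon_k}{4\Lambda}\le N\sum_j\bigl(F(v^j)-F(v^{j+1})\bigr)^2\le\frac{48N\Lambda}\sigma ,$$

which proves (b). ∎

With $\mu_k=\varepsilon_k$ and $\Lambda=(1+R)\varepsilon_k$, the two bounds have orders $\varepsilon_k^{-1/2}$ and $\varepsilon_k^{-1}$. The proof of (a) applies to every path in $W$. So the bound cannot be avoided by dividing the iteration into several with intermediate parameters, as long as their heights are at most $\Lambda$.

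### 3.3 Problems Independent of the Iteration

The problem in Theorem 3.1 depends on $k$. We next show that almost the same exponents occur on a single problem. For an odd integer $D\ge1$, put

$$\theta(x)=\tfrac12(x_1+x_3-R)^2+\frac{x_2^{D+1}}{D+1},\qquad f=\nabla\theta,\qquad R=600(1+\tau). \tag{3.5}$$

The SOCCP has the unique solution $w^*=(x^*,0)$, where $x^*=(R,0,0)$.

**Theorem 3.2** Let $f$ be given by (3.5), and let $\mu_k=\varepsilon_k$ and (2.3) hold for all large $k$. For every $\Gamma\ge1$ there is $c>0$ such that, for all large $k$, we have $\|H_{0,0}(w^k)\|\ge\varepsilon_k$ and the following statements hold for iteration $k$.

(a) Every path of height at most $\Gamma\varepsilon_k$ has at least $c\,\varepsilon_k^{-1/2+1/(2D+1)}$ segments.

(b) Every Newton run has at least $c\,\varepsilon_k^{-1+2/(2D+1)}$ steps.

*Proof.* We first show that points with $\|H_{\mu,\varepsilon}(w)\|\le\Lambda$ and $\mu,\varepsilon\le\Lambda$ tend uniformly to $w^*$ as $\Lambda\to0$. Such points satisfy $x=p+O(\Lambda)$ and $f(x)=q-\varepsilon p+O(\Lambda)$. The vectors $\hat x=(R+1,1,0)$ and $\hat y=f(\hat x)=(1,1,1)$ are interior to $\mathcal K^3$. Monotonicity between $x$ and $\hat x$ gives

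$$\hat y^Tp+\hat x^Tq\le\hat x^T\hat y+O(\Lambda)(1+\|p\|+\|q\|).$$

So $p$ and $q$ are bounded for small $\Lambda$, and every limit point solves (1.1).

We may therefore work near $w^*$. There $\omega$ is continuous, $\gamma\ge R/2$, and $f_\varepsilon$ has Lipschitz constant at most $3$. Also $\|H_{0,0}(w^k)\|\ge\varepsilon_k\|x^k\|-\tau\varepsilon_k\ge\varepsilon_k$. By (2.4), after enlarging $\Gamma$ we may assume that the iterates of every Newton run have residual at most $\Lambda=\Gamma\varepsilon_k$.

Next we locate $w^k$. At this point, Lemma 2.1(a) gives $q=f(p)+\varepsilon_kp+r$ with $\|r\|\le9(1+\tau)\varepsilon_k$. Hence

$$q_1-q_3=\varepsilon_k(p_1-p_3)+r_1-r_3\in[0.95R\varepsilon_k,\ 1.05R\varepsilon_k].$$

Thus $q\ne0$, and (3.2) holds with $\kappa\to0$. It gives

$$q_1-q_3=q_2\kappa(1+\kappa/2),\qquad q_2=(p_1\kappa^2/2)^D+O(\varepsilon_k),\qquad \omega_3=\frac{\kappa}{1+\kappa^2/2}.$$

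With $A=(R/2)^D/R$, we conclude that for large $k$,

$$0.9\,\varepsilon_k\le A\,\omega_3(w^k)^{2D+1}\le1.1\,\varepsilon_k .$$

Put $a_k=(0.6\varepsilon_k/A)^{1/(2D+1)}$ and $b_k=(0.9\varepsilon_k/A)^{1/(2D+1)}$. Then $\omega_3(w^k)\ge b_k$ and $\omega_3(w^{k+1})<a_k$.

Consider a point with $\|H_{k+1}\|\le\Lambda$ and $\omega_3\ge a_k$. Since $p_2\ge p_3^2/(2p_1)$ and $p_3=\gamma\omega_3$, there is $c_1>0$ such that

$$q_2\ge p_2^D-9\Lambda\ge c_1\varepsilon_k^{2D/(2D+1)}-9\Gamma\varepsilon_k\ge4\Lambda$$

for large $k$.

For (a), cut the path at the first point where $\omega_3=a_k$. Lemma 3.1 gives $b_k-a_k\le N\sqrt{64\Lambda/R}$. For (b), apply Lemma 3.2 and retain the steps up to the first iterate with $\omega_3<a_k$. This gives $(b_k-a_k)^2\le96N\Lambda/(\sigma R)$. Since $b_k-a_k$ is a positive constant times $\varepsilon_k^{1/(2D+1)}$, both bounds follow. ∎

For $D=1$, the map $f$ is affine with a singular positive semidefinite $3\times3$ matrix, like Problem 1 in the experiments of [6]. If $\varepsilon_{k+1}=\varepsilon_k/2$, then an outer iterate reached after $M$ Newton steps has $\|H_{0,0}\|=\Omega(M^{-3})$, whatever the starting point.

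## 4 Upper Bounds

Throughout this section, $n\ge2$ is arbitrary, $\hat g$ is the CHKS function, and $\varepsilon_k\le1$. Iteration $k$ is complete when it reaches a point with $\|H_{k+1}\|\le\tau\varepsilon_{k+1}$. The Newton systems below are nonsingular by [6, Proposition 4.1].

### 4.1 Local Norm

The matrix $G=\nabla g_\mu(z)$ is symmetric, with $O\prec G\prec I$. Define

$$|h|_{z,\mu}=\bigl(h^TG(I-G)h\bigr)^{1/2},$$

and let $|\cdot|^*_{z,\mu}$ be the dual norm. Note that $\|r\|\le\frac12|r|^*_{z,\mu}$ and $|(I-2G)h|_{z,\mu}\le|h|_{z,\mu}$.

**Lemma 4.1**

(a) If $|h|_{z,\mu}\le\mu/10$, then the norms $|\cdot|_{z+th,\mu}$, $t\in[0,1]$, agree within a factor $1.2$, and

$$|g_\mu(z+h)-g_\mu(z)-Gh|^*_{z+h,\mu}\le3|h|_{z,\mu}^2/\mu .$$

(b) If $|\mu'-\mu|\le\mu/100$, then $|\cdot|_{z,\mu}$ and $|\cdot|_{z,\mu'}$ agree within a factor $1.2$, and

$$|g_{\mu'}(z)-g_\mu(z)|^*_{z,\mu'}\le2.4\,|\mu'-\mu| .$$

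*Proof.* (a) By scaling we may take $\mu=1$. The map $g_1$ is the inverse of $p\mapsto p+\nabla B(p)$, where $B(p)=-\frac12\ln(p_0^2-\|\bar p\|^2)$. So $G=(I+\nabla^2B)^{-1}$ and $G\,\nabla^2B\,G=G(I-G)$.

The function $2B$ is standard self-concordant. Hence its third derivative, as a trilinear form, is bounded by twice the product of the Hessian norms of the three arguments [12]. Writing $\dot G$ for the derivative of $G$ in the direction $h$, we obtain

$$|a^T\dot Gb|=|D^3B[Ga,Gb,Gh]|\le3\,|a|_z|b|_z|h|_z. \tag{4.1}$$

The derivative of $|a|_z^2$ in the direction $h$ is $a^T\dot G(I-2G)a$. Therefore, for $a\ne0$,

$$\Bigl|\frac d{dt}\ln|a|_{z+th}\Bigr|\le\tfrac32|h|_{z+th}.$$

Taking $a=h$ and integrating gives $|h|_{z+th}\le|h|_z/0.85$. The logarithm of any $|a|_{z+th}$ thus varies by at most $0.15/0.85<\ln1.2$. Taylor's formula and (4.1) now bound the dual norm of the error by $\frac32(1.2)^3|h|_z^2\le3|h|_z^2$.

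(b) For $\mu=1$, the vector $u_i$ is an eigenvector of $G(I-G)$ with eigenvalue $1/(\lambda_i^2+4)$. So $|z|_{z,1}\le1$ for every $z$. Since $|\cdot|_{z,m}=|\cdot|_{z/m,1}$, part (a) applies to the segment from $z/\mu$ to $z/\mu'$. It compares the norms for all $m$ between $\mu$ and $\mu'$. Finally,

$$\frac{\partial g_m(z)}{\partial m}=\sum_i\frac{2\,u_i}{\sqrt{(\lambda_i/m)^2+4}}$$

has norm $2$ with respect to $|\cdot|^*_{z,m}$. Integration proves (b). ∎

The next lemma bounds a Newton direction in this norm.

**Lemma 4.2** Let $0<\varepsilon\le1$, and let the Jacobian $M$ of $f$ at $x$ satisfy $\|M\|\le L$. Suppose that $(d_x,d_y)$ and $h=d_x-d_y$ satisfy

$$d_x-Gh=-r,\qquad (M+\varepsilon I)d_x-d_y=-r' .$$

(a) If $r'=0$, then $|h|_{z,\mu}\le1.25\,|r|^*_{z,\mu}$.

(b) With $\rho=\|(r,r')\|$, we have $|h|_{z,\mu}\le(L+3)\rho/(2\sqrt\varepsilon)$ and $\|d_x\|\le(L+4)\rho/\varepsilon$.

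*Proof.* We omit the subscripts. We have $d_x=Gh-r$ and $d_y=-(I-G)h-r$. In (a), monotonicity gives

$$0\le d_x^Td_y=-|h|^2+r^T(I-2G)h+\|r\|^2\le-|h|^2+|r|^*|h|+\tfrac14(|r|^*)^2,$$

and the bound follows.

In (b), we have $-(I-G)h=(M+\varepsilon I)Gh+e$, where $e=r'+r-(M+\varepsilon I)r$ and $\|e\|\le(L+3)\rho$. Taking the inner product with $Gh$ gives

$$|h|^2+\varepsilon\|Gh\|^2\le\|e\|\,\|Gh\| .$$

Hence $|h|^2\le\|e\|^2/(4\varepsilon)$ and $\|Gh\|\le\|e\|/\varepsilon$. ∎

### 4.2 Newton Continuation

The following procedure raises the smoothing parameter as far as the permitted height allows, removes the residual there, and then lowers the parameter again. Put $e^0=H_{\mu_k,\varepsilon_{k+1}}(w^k)$, and consider the equations

$$H_{m,\varepsilon_{k+1}}(v)=s\,e^0. \tag{4.2}$$

**Algorithm 4.1** Start from $v=w^k$ and $(m,s)=(\mu_k,1)$. After each change of $(m,s)$, take one full Newton step for (4.2).

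**(Step 1)** Raise $m$ to $\Lambda/4$, by one percent at a time.

**(Step 2)** Lower $s$ to $0$, by $m\sqrt{\varepsilon_{k+1}}/(50(L+3)\|e^0\|)$ at a time. If $e^0=0$, set $s=0$ at once.

**(Step 3)** Lower $m$ to $\mu_{k+1}$, by one percent at a time.

**(Step 4)** Take full Newton steps until $\|H_{k+1}(v)\|\le\tau\varepsilon_{k+1}$.

In Steps 1–3 the last change is shortened to meet its target.

**Theorem 4.1** Let $f$ be affine and monotone with $\|\nabla f\|\le L$. Suppose that $\varepsilon_{k+1}=\varepsilon_k/2$, $\|x^k\|\le X$ and $\Lambda\ge4\mu_k+2(\tau+X)\varepsilon_k$. Then Algorithm 4.1 completes iteration $k$ along a path of height at most $\Lambda$ with at most

$$C\Bigl(\frac{\sqrt{\varepsilon_k}}\Lambda+\ln\frac{\Lambda}{\min(\mu_{k+1},\varepsilon_k)}\Bigr)$$

segments. The constant $C$ depends only on $L$, $X$ and $\tau$.

*Proof.* Call $v$ *centered* for $(m,s)$ if $H_{m,\varepsilon_{k+1}}(v)-se^0=(r,0)$ with $|r|^*_{z,m}\le m/100$. The starting point is centered, with $r=0$.

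Suppose that $v$ is centered and that $(m,s)$ changes to $(m',s')$. If $m$ changes, Lemma 4.1(b) bounds the dual norm of the new $r$ by $0.036m$. Lemma 4.2(a) then gives $|h|_{z,m'}\le0.045m\le m'/20$. If $s$ changes, linearity and both parts of Lemma 4.2 give $|h|_{z,m'}\le1.25m/100+m/100\le m'/20$.

After the Newton step, the second block of (4.2) holds exactly because $f$ is affine. By Lemma 4.1(a), the error in the first block has dual norm at most $3m'/400$. So the new point is centered. In Step 4, the same estimates reduce $|r|^*$ by a factor of at least $20$ per step.

Since $\|e^0\|\le(\tau+X)\varepsilon_k$, Step 2 takes $O(1+\sqrt{\varepsilon_k}/\Lambda)$ Newton steps. Steps 1 and 3 take $O(\ln(\Lambda/\mu_{k+1}))$, and Step 4 takes $O(\ln(2+\mu_{k+1}/\varepsilon_k))$. This gives the stated count.

At every point of a step, the estimates above show that $H_{m',\varepsilon_{k+1}}$ is within $m'$ of $s''e^0$ for some $s''\in[0,1]$. By (2.2) and $m'\le\Lambda/4$, the height is at most $\|e^0\|+\Lambda/2\le\Lambda$. ∎

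For example, let $\mu_k=\varepsilon_k^{a}$ with $0<a\le1$, and permit a height that is a sufficiently large constant times $\mu_k$. For affine problems, the best worst-case number of segments is then $\Theta(\varepsilon_k^{1/2-a})$ if $a>1/2$. It is $O(\log(1/\varepsilon_k))$ if $a\le1/2$.

### 4.3 Newton's Method with Armijo's Rule

We now show that Theorem 3.1(b) is sharp for $\mu=\varepsilon$. Fix $\beta\in(0,1)$, and let $t_j$ be the largest of $1,\beta,\beta^2,\dots$ that satisfies (2.5).

**Theorem 4.2** Let $f$ be monotone with a locally Lipschitz Jacobian, and let (1.1) have a solution $(x^*,y^*)$. Let $\mu_k=\varepsilon_k=2^{-k}$. Then iteration $k$ takes at most $C/\varepsilon_k$ Newton steps. The constant $C$ depends only on $\tau$, $\sigma$, $\beta$, $\|x^*\|$, and the Lipschitz constants of $f$ and $\nabla f$ on bounded sets.

*Proof.* Suppose that $\|H_{\varepsilon,\varepsilon}(w)\|=O(\varepsilon)$. Then $r=x-p=O(\varepsilon)$, $f(x)=q-\varepsilon p+O(\varepsilon)$ and $f(x^*+r)=y^*+O(\varepsilon)$. Apply monotonicity to $x$ and $x^*+r$. Since $(p-x^*)^T(q-y^*)\le0$, we obtain

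$$(p-x^*)^Tp\le O(1)\,\|p-x^*\| ,$$

so $x$ is bounded.

This applies first to the points $w^k$. By (2.4) and (2.5), the inner iterates then have residual $\rho\le\Gamma\varepsilon$, where $\varepsilon=\varepsilon_{k+1}$ and $\Gamma$ is a constant. Hence they are bounded as well.

Lemma 4.2(b) gives $|h|_{z,\varepsilon}=O(\rho/\sqrt\varepsilon)$ and $\|d_x\|=O(\rho/\varepsilon)=O(1)$. Let $t\le c\varepsilon$ with a small constant $c$. Then Lemma 4.1(a) applies to $th$, and

$$\|H_{k+1}(v+td)\|\le(1-t)\rho+\frac{3t^2|h|_{z,\varepsilon}^2}{2\varepsilon}+O(t^2\|d_x\|^2)\le\Bigl(1-t+\frac{C_1t^2}{\varepsilon}\Bigr)\rho .$$

If $C_1c\le(1-\sigma)/2$ and $c\le1-\sigma$, every such $t$ satisfies (2.5). Therefore $t_j\ge\beta c\varepsilon$, and each step multiplies the residual by at most $1-\sigma\beta c\varepsilon$. The residual falls from $\Gamma\varepsilon$ to $\tau\varepsilon$ in $O(1/\varepsilon)$ steps. ∎

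## 5 Adaptive Parameter Rule

Algorithm 5.1 of [6] uses Newton runs and chooses its parameters adaptively. In our indexing, it starts from a point $w^0$ with $\alpha_1\le\Psi_1(w^0)$, and sets

$$\alpha_{k+1}=\eta\Psi_k(w^k),\qquad \mu_{k+1}=\varepsilon_{k+1}=\min\bigl\{\nu\sqrt{2\alpha_{k+1}},\ \mu_k/2\bigr\}, \tag{5.1}$$

where $\eta\in(0,1)$ and $\nu>0$. As in the experiments of [6], we take $\mu_1=\varepsilon_1$. The rule gives zero parameters if a subproblem happens to be solved exactly. Our statements concern runs with positive parameters.

**Corollary 5.1** Let $\eta<1/4$, and let $f$ be given by (3.5) with $\tau=1/\nu$. Then Theorem 3.2(b) holds for every infinite run with the rule (5.1).

*Proof.* Put $\tau_k=\sqrt{2\alpha_k}/\varepsilon_k$. Since $\alpha_{k+1}\le\eta\alpha_k$, we have $\tau_{k+1}\le\max\{1/\nu,\ 2\sqrt\eta\,\tau_k\}$. Hence (2.3) holds with $\tau=1/\nu$ for large $k$. ∎

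The experiments in [6] use $\eta=0.99$, for which (2.3) need not hold. The next theorem covers all parameter values. For $a,Q>0$ and $0<b\le1$, consider

$$f(x)=(bx_3-a,\ Q,\ -bx_1) \tag{5.2}$$

on $\mathcal K^3$. Its matrix is skew-symmetric, so $f$ is monotone. Substitution in (3.2) shows that the SOCCP has a unique solution, given by $\kappa=\sqrt{2a/Q}$, $p_1=Q\kappa/b$ and $q_2=Q$.

**Theorem 5.1** Fix $\sigma$, $\eta$, $\nu$, $w^0$ and $\mu_1=\varepsilon_1>0$. There are $a,Q,c>0$ with the following property. For all sufficiently small $b$, the algorithm with the rule (5.1), applied to (5.2), needs at least

$$\frac{c}{b\ln(1/b)}$$

Newton steps to reach an iterate $w^l$ with $\|H_{0,0}(w^l)\|\le1$.

*Proof.* Put

$$a=10+\mu_1,\quad L=1+\mu_1,\quad \bar\Lambda=(4L+6)a,\quad E=(4L+7)\bar\Lambda,\quad Q=1100E^2/a .$$

Suppose that $\|H_k(w)\|\le\Lambda$ for some $\Lambda\ge a$. Lemma 2.1(a), together with $p^Tq=0$ and $p^Tf(p)=Qp_2-ap_1$, gives

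$$Qp_2+\varepsilon_k\|p\|^2\le(2L+4)\Lambda\|p\|,\qquad \varepsilon_k\|x\|\le(4L+4)\Lambda. \tag{5.3}$$

We first consider the early iterations. Let $\rho_k=\|H_k(w^k)\|$. Then $\rho_{k+1}\le\sqrt\eta\,\rho_k$, and $\rho_1$ is bounded independently of $b$. Hence so is the first index $k_0\ge1$ with $\rho_{k_0}\le a$. By (5.1),

$$\varepsilon_{k_0}\ge2^{-k_0}\min(\mu_1,\nu\sqrt\eta\,a).$$

So (5.3) bounds $p(w^k)$ for all $k\le k_0$, independently of $b$.

On the other hand, Lemma 2.1(a) gives $\|q-f(p)\|\le5$ at $w^l$. Since $q_1\ge0$,

$$b\,p_3(w^l)\ge a/2. \tag{5.4}$$

Therefore $l>k_0$ for small $b$.

Next let $k_0\le k<l$. By (2.4) and (5.3), all inner iterates of iteration $k$ have residual at most

$$\Lambda_k:=\rho_k+\mu_k+\varepsilon_k\|x^k\|\le\bar\Lambda .$$

By Lemma 2.1(a) and (5.3), they satisfy $\|q-f(p)\|\le E$ and $Qp_2\le E\|p\|$. In particular, $Q/2\le q_2\le2Q$.

If $p=0$, then $|\omega_3|\le|q_3|/|q_2-q_1|\le2E/Q$. If $p\ne0$, then $\omega_2\le1/2\le\omega_1$, and so $Q/2\le\|q\|\le4Q$. In this case the third coordinate of $q-f(p)$ gives

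$$\bigl|\,\|q\|\omega_3-b\|p\|\omega_1\bigr|\le E .$$

With $\chi=4E/Q$, we therefore have in both cases

$$\omega_3>\chi\ \Longrightarrow\ \|p\|>E/b,\qquad\text{and}\qquad b\|p\|\le8Q|\omega_3|+2E. \tag{5.5}$$

For small $b$, the first part of (5.5) shows that $\omega_3(w^{k_0})\le\chi$. We also have $\omega_3(w^l)>2\chi$. Otherwise the second part would give $bp_3(w^l)\le528E^2/Q<a/2$, contrary to (5.4).

Let $N$ be the number of steps from the last inner iterate with $\omega_3\le\chi$ to $w^l$. Each of them ends at a point with $\gamma>E/b$. Applying Lemma 3.2 to each iteration, we obtain

$$\frac Eb\cdot\frac{\chi^2}N\le\frac{48}\sigma\sum_{k=k_0}^{l-1}\Lambda_k .$$

The sums of $\rho_k$ and of $\mu_k$ are bounded independently of $b$. By (5.3) and (5.5), $\varepsilon_k\|x^k\|=O(\min\{1,2^{-k}/b\})$. The right side is thus $O(\ln(1/b))$, and the theorem follows. ∎

## 6 Final Remarks

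Coerciveness makes the level sets of $\Psi_{\mu,\varepsilon}$ bounded. Our examples show that these sets can still be thin and curved, and that reducing $\varepsilon$ forces the iterates to travel along them. For affine problems, Theorem 4.1 gives two remedies. One is to take $\mu$ of order $\sqrt\varepsilon$ rather than $\varepsilon$. The other is to keep $\mu=\varepsilon$ and let the residual rise to order $\sqrt\varepsilon$ within each iteration.

Some questions remain. Algorithm 4.1 controls the height of its path, but it need not decrease the merit function at every step. We have not shown that its bound can be attained by a monotone descent method, or that it extends to nonlinear $f$. Finally, the lower bound of order $\varepsilon/(\mu+\varepsilon)^2$ for Newton runs has been shown to be sharp only for $\mu=\varepsilon$ and the CHKS function.
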